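# A Leave-One-Out Proof of the Minimax and Adaptive Prediction Rates in Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai and Yuan (2012) found the minimax rate of prediction in the functional linear model with slope in a reproducing kernel Hilbert space, and showed that roughness regularization attains it. We give a short, self-contained proof of this theorem. The upper bound follows from the leave-one-out identity, symmetry of the sample, and one use of the Cauchy–Schwarz inequality. The deviation of the sample covariance operator from its mean is never estimated. The lower bound follows from a volume comparison and a change of measure. The method also shows that the data-driven predictor of Cai and Yuan is adaptive without the exponential tail condition that they impose.

**Keywords:** Adaptive prediction, exchangeability, functional linear model, leave-one-out identity, minimax rate of convergence, reproducing kernel Hilbert space.

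## 1 Introduction

Predicting a number from a curve is a basic task of functional data analysis. The standard model for it is

$$Y=\eta_0(X)+\epsilon,\qquad \eta_0(X)=\alpha_0+\int_{\mathcal T}X(t)\beta_0(t)\,dt. \tag{1}$$

Here $X$ is a square integrable process on a compact set $\mathcal T$, that is, $\mathbb E\int X^2<\infty$. The noise $\epsilon$ is independent of $X$, with mean zero and variance $\sigma^2<\infty$. A predictor $\hat\eta$ built from $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$ is judged by its excess risk

$$\mathcal E(\hat\eta)=\mathbb E^*[\hat\eta(X^*)-\eta_0(X^*)]^2,$$

where $\mathbb E^*$ integrates over a fresh copy $X^*$ of $X$ with the training data held fixed.

Suppose that $\beta_0$ lies in a reproducing kernel Hilbert space $\mathcal H(K)$, and let $C$ be the covariance function of $X$. The main theorem of Cai and Yuan (2012), given as their Theorems 1 and 2, says that the minimax rate is $n^{-2r/(2r+1)}$ when the eigenvalues of $L_K^{1/2}L_CL_K^{1/2}$ are of order $k^{-2r}$. No alignment of $K$ with $C$ is required. Their lower bound uses the Varshamov–Gilbert lemma and a multiple testing theorem. Their upper bound is a two-stage perturbation argument with fractional powers of operators and five auxiliary lemmas.

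Later work has streamlined and extended the operator approach. See, for example, Tong and Ng (2018), Liu and Shi (2022), Gupta, Sivananthan and Sriperumbudur (2024), and Mostafaiy (2026). Its central step is to show that the sample covariance operator is close to the population one. For ridge regression, Mourtada and Rosasco (2022) avoid this step by combining exchangeability, the Sherman–Morrison formula and operator convexity. Theirs is the work closest to this paper. It requires bounded covariates, which excludes Gaussian processes, so it does not give the theorem of Cai and Yuan.

In this paper we prove that theorem under its original moment condition, with an unknown intercept and a predictor process that need not be centered. Append $X^*$ to the design, and let $h$ be its leverage and $e$ the prediction error there. The leave-one-out identity shows that $(1-h)e$ obeys the classical fixed design risk bound. Symmetry shows that $h$ is small on average. The moment condition then removes the factor $1-h$ in one line.

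Several ingredients are borrowed. The leave-one-out identity and the fixed design bias bound go back to Craven and Wahba (1979). Exchangeability of leverages is used by Forster and Warmuth (2002) and by Mourtada and Rosasco (2022). Mourtada, Vaškevičius and Zhivotovskiy (2021) meet the same factor $1-h$ and handle it by truncating the predictor. Splitting the Gram matrix along principal directions is familiar from Bartlett, Long, Lugosi and Tsigler (2020). The lower bound is an instance of the volume method of Duchi and Wainwright (2013) and Chen, Guntuboyina and Zhang (2016). What we have not seen elsewhere is the removal of $1-h$ by bounded kurtosis, and the treatment of the data-driven tuning parameter by symmetry.

Section 2 states the lower and upper bounds, and Section 3 states the adaptive result. Section 4 compares the proof with the shortest alternative known to us. Section 5 contains the proofs.

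## 2 Optimal Rate of Convergence

### 2.1 Notation and definitions

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal L_2(\mathcal T)$, $\|\cdot\|_K$ for the norm of $\mathcal H(K)$, and $|\cdot|$ for the Euclidean norm. The kernel $K$ is square integrable, and $L_K$ and $L_C$ are the integral operators with kernels $K$ and $C$.

We use the standard description of $\mathcal H(K)$ (see, e.g., Wahba, 1990). Viewed inside $\mathcal L_2$, it is the range of $L_K^{1/2}$, and $\|b\|_K=\min\{\|f\|:L_K^{1/2}f=b\}$. Put $Z=L_K^{1/2}X$, so that $\langle X,L_K^{1/2}f\rangle=\langle Z,f\rangle$.

The covariance operator of $Z$ is $T=L_K^{1/2}L_CL_K^{1/2}$. Let $s_1\ge s_2\ge\cdots>0$ be its positive eigenvalues and $\varphi_1,\varphi_2,\dots$ the corresponding orthonormal eigenfunctions. The scores $\langle Z,\varphi_k\rangle$ are uncorrelated with variances $s_k$, and $Z-\mathbb EZ$ lies almost surely in the closed span of the $\varphi_k$. Since $\sum_k s_k\le\mathbb E\|Z\|^2<\infty$, the hypothesis $s_k\asymp k^{-2r}$ forces $r>1/2$. Finally, set

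$$d(\lambda)=1+\sum_{k\ge1}\min\{1,s_k/\lambda\},\qquad \psi_n=n^{-2r/(2r+1)}.$$

### 2.2 Minimax lower bound

As in Cai and Yuan (2012), the lower bound is proved for Gaussian noise. It therefore holds over any class of noise distributions that contains the Gaussian.

**Theorem 1** *Fix $\alpha_0$ and the law of $X$, and let $\epsilon\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. For every $R>0$, integer $m\ge1$ and $0<\delta<1$,*

$$\inf_{\tilde\eta}\sup_{\|\beta_0\|_K\le R}\mathbb P\Big\{\mathcal E(\tilde\eta)\ge\frac{\delta^2R^2s_{2m}}4\Big\}\ge1-\delta^{m/4}-\frac{2nR^2s_m}{\sigma^2m\log(1/\delta)}, \tag{2}$$

*where $\tilde\eta$ ranges over all predictors, linear or not. In particular, if $s_k\asymp k^{-2r}$, then*

$$\lim_{a\to0}\liminf_{n\to\infty}\inf_{\tilde\eta}\sup_{\|\beta_0\|_K\le R}\mathbb P\{\mathcal E(\tilde\eta)\ge a\psi_n\}=1. \tag{3}$$

### 2.3 Minimax upper bound

The roughness regularization predictor $\hat\eta_{n\lambda}$ minimizes

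$$\sum_{i=1}^n\big(Y_i-\eta(X_i)\big)^2+n\lambda\|b\|_K^2 \tag{4}$$

over $\eta=a+\langle\cdot,b\rangle$ with $a\in\mathbb R$ and $b\in\mathcal H(K)$. The moment condition of Cai and Yuan is that, for some constant $c$,

$$\mathbb E\langle X,f\rangle^4\le c\,\big(\mathbb E\langle X,f\rangle^2\big)^2\qquad\text{for all }f\in\mathcal L_2. \tag{5}$$

Adding a constant to the linear functional changes only the value of $c$. That is, (5) implies

$$\mathbb E(a+\langle X,f\rangle)^4\le\kappa\,\big(\mathbb E(a+\langle X,f\rangle)^2\big)^2\qquad\text{for all }a\in\mathbb R,\ f\in\mathcal L_2, \tag{6}$$

where $\kappa<\infty$ depends only on the law of $X$, and only on $c$ when $X$ is centered. This is checked in the Appendix.

**Theorem 2** *Assume (5). For all $n\ge1$, $\lambda>0$, $t>0$, $\alpha_0\in\mathbb R$ and $\beta_0\in\mathcal H(K)$,*

$$\mathbb P\{\mathcal E(\hat\eta_{n\lambda})\ge t\}\le\frac{16\kappa\,d(\lambda)}n+\frac2t\Big(\lambda\|\beta_0\|_K^2+\frac{\sigma^2d(\lambda)}n\Big). \tag{7}$$

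*In particular, if $s_k\asymp k^{-2r}$ and $\lambda\asymp\psi_n$, then for every $R>0$,*

$$\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\|\beta_0\|_K\le R}\mathbb P\{\mathcal E(\hat\eta_{n\lambda})\ge A\psi_n\}=0. \tag{8}$$

Statements (3) and (8) make up the theorem of Cai and Yuan. Two differences from its printed form need comment.

First, their defining criterion omits the factor $n$ in (4). We follow the normalization used in their proof, for which $\lambda\asymp\psi_n$ is the right order.

Second, they write the supremum over all of $\mathcal H(K)$, although the bounds in their proof depend on $\|\beta_0\|_K$. Restricting to a ball strengthens the lower bound, and it cannot be avoided in the upper bound. To see this, fix $n$, take $R^2=m/(ns_m)$ in (2), and let $m\to\infty$ and then $\delta\to0$. It follows that, under Gaussian noise, $\sup_{\beta_0\in\mathcal H(K)}\mathbb P\{\mathcal E(\tilde\eta)\ge t\}=1$ for every predictor and every $t$.

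## 3 Adaptive Prediction

The choice $\lambda\asymp\psi_n$ involves the unknown $r$. Cai and Yuan (2012) proposed the following substitute. Let $\bar Z_n$ be the mean of $Z_1,\dots,Z_n$, and let $\hat s_1\ge\dots\ge\hat s_n$ be the eigenvalues of the matrix $G$ with entries $n^{-1}\langle Z_i-\bar Z_n,Z_j-\bar Z_n\rangle$. Define

$$\hat\gamma(\delta)=\Big(\frac1n\sum_k\min\{\hat s_k,\delta^2\}\Big)^{1/2},\qquad
\hat\rho=\min\Big\{\rho\ge\frac{\log n}n:\ \hat\gamma(\delta)\le\rho^{1/2}\delta+\rho\ \text{ for all }\delta\in[0,1]\Big\}. \tag{9}$$

**Theorem 3** *Assume (5). Let $n\ge3$ and $B\ge1$, and let $\hat\lambda$ be any function of the training data with $B^{-1}\le\hat\lambda/\hat\rho\le B$. There is a constant $C_B$, depending only on $B$, such that for all $t>0$,*

$$\mathbb P\{\mathcal E(\hat\eta_{n\hat\lambda})\ge t\}\le C_B\,q_n\Big(\kappa+\frac{\|\beta_0\|_K^2+\sigma^2}t\Big),\qquad q_n=\inf_{\lambda>0}\Big\{\lambda+\frac{d(\lambda)+\log n}n\Big\}. \tag{10}$$

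*In particular, if $s_k\asymp k^{-2r}$, then (8) holds with $\hat\lambda$ in place of $\lambda$.*

This contains Theorem 4 of Cai and Yuan, which assumes in addition that $\mathbb P\{\|Z\|\ge x\}\le c_1e^{-c_2x^2}$. Their route passes through their Theorem 3, a comparison of $\hat\rho$ with its population analogue by empirical process methods. We neither use nor reprove that comparison.

## 4 Discussions

The shortest form of the operator argument known to us runs as follows. Let $T_n$ be the sample version of $T$. A double sum of fourth moments bounds the mean squared Hilbert–Schmidt norm of $(T+\lambda)^{-1/2}(T_n-T)(T+\lambda)^{-1/2}$ by a multiple of $d(\lambda)^2/n$. On the event that this norm is small, one replaces $(T_n+\lambda)^{-1}$ by $(T+\lambda)^{-1}$. The bias and the noise are then estimated in the resulting weighted norm. An intercept adds sample mean terms, which must also be bounded.

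The proof in Section 5.2 dispenses with the deviation estimate, the comparison of inverse operators and the weighted norm. The intercept is simply one more eigenvalue of the hat matrix. What remains is the fixed design bias–variance calculation for one finite matrix, together with two short steps, (12) and (16), that carry it over to a new observation.

The saving also shows in the hypotheses. Inequality (7) is informative as soon as $d(\lambda)=o(n)$, whereas the argument above needs $d(\lambda)^2=o(n)$. Compare the condition following Theorem 2 of Liu and Shi (2022).

Moreover, fourth moments enter only in (16), and they can be replaced by a small-ball condition in the sense of Mendelson (2015). Suppose there are $\theta,p>0$ such that $\mathbb P\{\eta(X)^2\ge\theta\,\mathbb E\eta(X)^2\}\ge p$ for all $\eta=a+\langle\cdot,f\rangle$. In the notation of Section 5.2, if $\mathbb E^*h\le p/4$, then the event $\{h\le1/2,\ e^2\ge\theta\mathcal E\}$ has conditional probability at least $p/2$. Hence $\mathbb E^*v^2\ge p\theta\mathcal E/8$, and (17) holds with $4/p$ and $8/(p\theta)$ in place of $16\kappa$ and $2$. The rates in Theorems 2 and 3 therefore hold under this condition as well.

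## 5 Proofs

### 5.1 Proof of Theorem 1

Choose an $m$-dimensional subspace $V$ of $\operatorname{span}\{\varphi_m,\dots,\varphi_{2m}\}$ orthogonal to $\mathbb EZ$. Then

$$s_{2m}\|f\|^2\le\mathbb E\langle Z,f\rangle^2\le s_m\|f\|^2,\qquad f\in V.$$

Draw $f$ uniformly from the ball of radius $R$ in $V$. Let $P$ be the joint law of $f$ and the data when the slope is $L_K^{1/2}f$. Let $Q$ be their joint law when the slope is $0$, so that $f$ is independent of the data. Fix a predictor $\tilde\eta$ and consider the event

$$S=\big\{\mathbb E^*[\tilde\eta(X^*)-\alpha_0-\langle Z^*,f\rangle]^2<\delta^2R^2s_{2m}/4\big\}.$$

For given data, the triangle inequality shows that any two values of $f$ for which $S$ occurs are within distance $\delta R$. All such values thus lie in one ball of radius $\delta R$, and comparing volumes gives $Q(S)\le\delta^m$.

Put $W=\sigma^{-2}\sum_i\langle Z_i,f\rangle^2$ and $U=\sigma^{-2}\sum_i\langle Z_i,f\rangle(Y_i-\alpha_0)$. Then $dP/dQ=e^{U-W/2}$. Under $Q$, given $f$ and the $X_i$, we have $U\sim\mathcal N(0,W)$, so $dP/dQ$ has conditional second moment $e^W$. For $w>0$, the Cauchy–Schwarz and Markov inequalities give

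$$P(S)\le P(S\cap\{W\le w\})+P(W>w)\le(\delta^me^w)^{1/2}+\frac{nR^2s_m}{\sigma^2w}.$$

Take $w=(m/2)\log(1/\delta)$. Since $\|L_K^{1/2}f\|_K\le R$ and a supremum is at least an average, (2) follows.

If $s_k\asymp k^{-2r}$, take $m=\lceil n^{1/(2r+1)}\rceil$. Then $s_{2m}\asymp\psi_n$ and $ns_m/m$ is bounded. Letting $n\to\infty$ and then $\delta\to0$ gives (3). ∎

### 5.2 Proof of Theorem 2

Let $N=n+1$ and $X_N=X^*$. For $y\in\mathbb R^N$, consider the criterion

$$\sum_{i=1}^N\big(y_i-\eta(X_i)\big)^2+n\lambda\|b\|_K^2. \tag{11}$$

Let $\bar Z$ be the mean of $Z_1,\dots,Z_N$, let $\Phi f=(\langle Z_i-\bar Z,f\rangle)_{i\le N}$, and let $\Gamma=\Phi\Phi^*$ be the centered Gram matrix. After a shift of the intercept, minimizing (11) amounts to minimizing $|y-a\mathbf 1-\Phi f|^2+n\lambda\|f\|^2$, where $\mathbf 1$ is the vector of ones. Since $\Phi f\perp\mathbf 1$, the unique solution is $a=\bar y$ and $f=\Phi^*(\Gamma+n\lambda I)^{-1}y$. The vector of fitted values is therefore $Hy$, where

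$$H=H_\lambda=N^{-1}\mathbf 1\mathbf 1^{\mathsf T}+\Gamma(\Gamma+n\lambda I)^{-1}.$$

This matrix is symmetric, and its eigenvalues lie in $[0,1]$ because $\Gamma\mathbf 1=0$. Write

$$h=H_{NN}\in[0,1],\qquad \mu=(\eta_0(X_i))_{i\le N},\qquad e=\hat\eta_{n\lambda}(X^*)-\eta_0(X^*),\qquad\mathcal E=\mathbb E^*e^2.$$

*Step 1: Leaving one out.* Take $y=(Y_1,\dots,Y_n,\hat\eta_{n\lambda}(X^*))=\mu+(\epsilon_1,\dots,\epsilon_n,e)$. Then (11) is (4) plus a square that vanishes at $\hat\eta_{n\lambda}$, so $\hat\eta_{n\lambda}$ also minimizes (11). Hence $y_N=(Hy)_N$, which reads

$$(1-h)e=v,\qquad\text{where}\quad v=(H\mu-\mu)_N+\sum_{j\le n}H_{Nj}\epsilon_j. \tag{12}$$

*Step 2: Averaging over the sample.* Call a vector or matrix function of $X_1,\dots,X_N$ *equivariant* if permuting the $X_i$ permutes its indices in the same way. Let $g$ be an equivariant vector and $M$ an equivariant symmetric matrix. Integrating out the noise and then using exchangeability of the $X_i$ gives

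$$\mathbb E\Big(g_N+\sum_{j\le n}M_{Nj}\epsilon_j\Big)^2\le\mathbb E\big[g_N^2+\sigma^2(M^2)_{NN}\big]=\frac1N\,\mathbb E\big[|g|^2+\sigma^2\operatorname{tr}M^2\big]. \tag{13}$$

We apply this to $g=H\mu-\mu$ and $M=H$, noting that $\operatorname{tr}H^2\le\operatorname{tr}H$. For $y=\mu$, the minimum of (11) is at most its value at $\eta_0$. Thus

$$|H\mu-\mu|^2\le n\lambda\|\beta_0\|_K^2. \tag{14}$$

To bound the trace, put $z_k=\Phi\varphi_k$. Then $\Gamma=\sum_kz_kz_k^{\mathsf T}$ almost surely, and $\mathbb E|z_k|^2=(N-1)s_k=ns_k$. Since $\Gamma\succeq z_kz_k^{\mathsf T}$ and inversion reverses the order of positive definite matrices,

$$\operatorname{tr}H=1+\sum_kz_k^{\mathsf T}(\Gamma+n\lambda I)^{-1}z_k\le1+\sum_k\frac{|z_k|^2}{|z_k|^2+n\lambda}.$$

The $k$th term has mean at most $\min\{1,s_k/\lambda\}$, so $\mathbb E\operatorname{tr}H\le d(\lambda)$. Altogether,

$$\mathbb Eh=\frac{\mathbb E\operatorname{tr}H}N\le\frac{d(\lambda)}n,\qquad\mathbb Ev^2\le\lambda\|\beta_0\|_K^2+\frac{\sigma^2d(\lambda)}n. \tag{15}$$

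*Step 3: Removing the factor $1-h$.* Given the training data, $e$ is an affine function of $X^*$. So $\mathcal E<\infty$, and $\mathbb E^*e^4\le\kappa\mathcal E^2$ by (6). Using $1\le(1-h)^2+2h$, the Cauchy–Schwarz inequality and $h^2\le h$, we get

$$\mathcal E\le\mathbb E^*v^2+2\,\mathbb E^*(he^2)\le\mathbb E^*v^2+2(\kappa\,\mathbb E^*h)^{1/2}\,\mathcal E. \tag{16}$$

Thus $\mathcal E\le2\,\mathbb E^*v^2$ unless $\mathbb E^*h>1/(16\kappa)$. By Markov's inequality,

$$\mathbb P\{\mathcal E\ge t\}\le16\kappa\,\mathbb Eh+\frac2t\,\mathbb Ev^2. \tag{17}$$

Together with (15), this is (7).

Finally, let $s_k\asymp k^{-2r}$, $\lambda\asymp\psi_n$ and $m=\lceil n^{1/(2r+1)}\rceil$. As $r>1/2$, we have $d(\lambda)\le1+m+\lambda^{-1}\sum_{k>m}s_k=O(m)$. Hence $d(\lambda)/n=O(\psi_n)$, and (8) follows from (7) with $t=A\psi_n$. ∎

### 5.3 Proof of Theorem 3

The only obstacle to repeating the last proof is that $\hat\lambda$ is not a symmetric function of $X_1,\dots,X_N$. We compare it with a quantity that is. Let $s_1^+\ge\dots\ge s_N^+$ be the eigenvalues of $\Gamma/n$, and define $\gamma_+$ and $\rho_+$ by (9) with $s_k^+$ in place of $\hat s_k$. Then $\rho_+$ is symmetric in $X_1,\dots,X_N$, and $\operatorname{tr}H_\lambda=1+\sum_ks_k^+/(s_k^++\lambda)$.

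*Step 1: Three properties of $\rho_+$.* We claim that

$$\hat\rho\le\rho_+\le4\hat\rho,\qquad\operatorname{tr}H_{\rho_+}\le5n\rho_+,\qquad\mathbb E\rho_+\le q_n. \tag{18}$$

The nonzero eigenvalues of $nG$ and $\Gamma$ are those of the finite rank operators $\sum_{i\le n}(Z_i-\bar Z_n)^{\otimes2}$ and $\sum_{i\le N}(Z_i-\bar Z)^{\otimes2}$, where $z^{\otimes2}=\langle z,\cdot\rangle z$. The second operator is the first plus $(n/N)(Z_N-\bar Z_n)^{\otimes2}$. Eigenvalues interlace under a nonnegative rank one perturbation (Horn and Johnson, 2013, Section 4.3), that is, $s_k^+\ge\hat s_k\ge s_{k+1}^+$. As $\hat\rho\ge1/n$, it follows that for $\delta\in[0,1]$,

$$\hat\gamma(\delta)\le\gamma_+(\delta)\le\hat\gamma(\delta)+\delta/\sqrt n\le2\hat\rho^{1/2}\delta+\hat\rho.$$

This proves the first claim.

The second claim is trivial if $\rho_+>1$, since $\operatorname{tr}H\le N$. Otherwise, take $\delta^2=\rho_+$ in the definition of $\rho_+$. This gives $\operatorname{tr}H_{\rho_+}\le1+n\gamma_+(\delta)^2/\rho_+\le1+4n\rho_+\le5n\rho_+$.

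For the third claim, fix $\lambda>0$ and set $\rho=\lambda+(\operatorname{tr}H_\lambda+\log n)/n$. Since $\min\{s,\delta^2\}\le(\delta^2+\lambda)s/(s+\lambda)$ for $s\ge0$,

$$\gamma_+(\delta)^2\le(\delta^2+\lambda)\operatorname{tr}H_\lambda/n\le\rho\delta^2+\rho^2\le(\rho^{1/2}\delta+\rho)^2.$$

So $\rho_+\le\rho$. Now take expectations, use $\mathbb E\operatorname{tr}H_\lambda\le d(\lambda)$, and take the infimum over $\lambda$.

*Step 2: Covering the range of $\hat\lambda$.* Put $\ell=\log(4B^2)$ and $\lambda(u)=e^u\rho_+/(4B)$ for $u\in[0,\ell]$. By (18), $\hat\lambda=\lambda(\hat u)$ for some random $\hat u\in[0,\ell]$. Let $H(u)$, $h(u)$ and $v(u)$ be the quantities of Section 5.2 at $\lambda=\lambda(u)$. For each fixed $u$, the matrix $H(u)$ is equivariant, and

$$\lambda(u)\le B\rho_+,\qquad\operatorname{tr}H(u)\le4B\operatorname{tr}H_{\rho_+}\le20Bn\rho_+.$$

The eigenvectors of $H(u)$ do not depend on $u$, and differentiating its eigenvalues gives $H'=H^2-H\preceq0$. Hence $h(u)$ is nonincreasing. Also, $v'(u)$ has the form treated in (13), with $g=H(H\mu-\mu)$ and $M=H^2-H$. These satisfy $|g|\le|H\mu-\mu|$ and $\operatorname{tr}M^2\le\operatorname{tr}H$. Exchangeability, (13), (14) and (18) therefore give

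$$\mathbb Eh(0)\le20Bq_n,\qquad\max\{\mathbb Ev(u)^2,\ \mathbb Ev'(u)^2\}\le D:=B(\|\beta_0\|_K^2+20\sigma^2)\,q_n.$$

Let $\bar v=|v(0)|+\int_0^\ell|v'(u)|\,du$. By Minkowski's inequality, $\mathbb E\bar v^2\le(1+\ell)^2D$.

Identity (12) is algebraic and holds for all $\lambda$ at once. So the error $e$ of $\hat\eta_{n\hat\lambda}$ at $X^*$ satisfies

$$(1-h(0))|e|\le(1-h(\hat u))|e|=|v(\hat u)|\le\bar v.$$

Because $\hat\lambda$ depends only on the training data, $e$ is still affine in $X^*$. Thus (16) and (17) hold with $h(0)$ and $\bar v$ in place of $h$ and $v$, which proves (10). If $s_k\asymp k^{-2r}$, taking $\lambda=\psi_n$ shows that $q_n=O(\psi_n)$, and the last assertion follows. ∎

## Appendix – Auxiliary Results

### Proof that (5) implies (6)

Write $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. Let $\mathcal V=\{\langle X,f\rangle:f\in\mathcal L_2\}$ and $\Delta=\inf_{\xi\in\mathcal V}\|1-\xi\|_2$. Fix $a\in\mathbb R$ and $\xi\in\mathcal V$.

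If $\Delta>0$, then $|a|\le\|a+\xi\|_2/\Delta$. By (5) and the triangle inequality,

$$\|a+\xi\|_4\le|a|+c^{1/4}\big(\|a+\xi\|_2+|a|\big)\le\Big(c^{1/4}+\frac{1+c^{1/4}}\Delta\Big)\|a+\xi\|_2.$$

This is (6). When $X$ is centered, $\Delta=1$.

If $\Delta=0$, then $a+\xi$ is a mean square limit of elements of $\mathcal V$, and an almost sure limit along a subsequence. Fatou's lemma then gives (6) with $\kappa=c$. ∎
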